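# A few nodes control the activity of critical excitatory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortex may operate near a critical point, where population activity fluctuates strongly. A signal sent to every neuron can suppress these fluctuations, but how many neurons really have to be stimulated? We answer this question for strongly connected excitatory networks of binary neurons whose branching ratio is exactly one in every state. Suppose no neuron has weight above $1/K$ in the population activity. We prove that $K$ suitably placed driver neurons then hold the activity at any target with long-time root-mean-square error $O(K^{-1/2})$, without measuring anything. With feedback and a fixed target strictly between 0 and 1, the error falls to $O(K^{-1}\log^5K)$ plus the spiking noise of a single time step. The constants depend on neither the size nor the wiring of the network, and both exponents are optimal. If all couplings are scaled down by a fixed factor, or scaled up in a well-mixed network, the drivers must instead carry a fixed fraction of the total weight.

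---

Operating near criticality may give neural circuits a wide dynamic range and a large repertoire of states [1,2]. It also lets the population firing rate wander widely [3]. Finlinson, Shew, Larremore and Restrepo [4] proposed that external control could remove this noise. Using an averaged network and simulations, they found that proportional feedback applied throughout the network has its smallest mean error near criticality. However, an electrode array or an upstream brain area reaches only a small part of a circuit. Linear control theory is discouraging here, since steering the full state often requires a number of drivers proportional to the network size [5,6]. In this Letter we show that the population activity of an exactly critical, strongly connected excitatory network with no dominant node can be controlled from a number of nodes set by the desired accuracy, whatever the wiring.

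These networks are synchronous voter models [7], and the closest earlier work concerns voters with frozen opinions. Mobilia, Petersen and Redner [8] found that $K$ such voters, divided equally between the two opinions, confine the fluctuations to order $K^{-1/2}$. They treated the complete graph and the ring analytically and the square lattice numerically. Work on general graphs has described stationary moments through random walks, with estimates for rapidly mixing networks [9], and has placed controllers so as to maximize the mean [10,11]. Our bounds assume no mixing, symmetry or reversibility, and they show that feedback improves the exponent from $1/2$ to $1$.

We use the model of Refs. [3,4]. There are $N$ nodes with states $s_n^t\in\{0,1\}$. Given the past, they update independently according to
$$
s_n^{t+1}=1\quad\text{w.p.}\quad \sigma\Big(\sum_m A_{nm}s_m^t\Big),\qquad \sigma(x)=\min\{1,\max\{0,x\}\}.\tag{1}
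$$
We take $A=\lambda P$, where $P$ is any irreducible nonnegative matrix with unit row sums. Let $\pi$ be its stationary distribution and $\pi_{\max}=\max_n\pi_n$. The network activity is $S^t=\sum_n\pi_ns_n^t$. When the columns of $P$ also sum to one, $S^t$ is the fraction of active nodes.

At $\lambda=1$ we have $E[S^{t+1}\mid s^t]=S^t$ in every state. There are no other strongly connected excitatory networks with this property. Indeed, suppose that $\sum_nb_ns_n$, with all $b_n>0$, is conserved in mean. Cap the couplings at one, which does not change Eq. (1). States with one active node give $b^\top A=b^\top$. The fully active state shows that every row sum is at least one. Together these force every row sum to equal one.

We now select a nonempty set $D$ of *drivers*. A controller chooses their firing probabilities from the past, and all other nodes follow Eq. (1). The placement and the controller may depend on $P$. For a target $\hat S$, the error
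$$
\mathcal E=\limsup_{t\to\infty}\big(E[(S^t-\hat S)^2]\big)^{1/2}\tag{2}
$$
includes both bias and fluctuations. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

**Theorem 1.** *Let $\lambda=1$ and let $K$ be an integer with $2\le K\le1/\pi_{\max}$.*

*(a) There is a set of at most $K$ drivers such that, for every $\hat S\in[0,1]$ and every initial state, firing the drivers with constant probability $\hat S$ gives $\mathcal E\le C/\sqrt K$.*

*(b) There is a set of at most $K$ drivers with the following property. For every $\hat S\in(0,1)$, some controller that measures only $S^t$ and gives all drivers the same firing probability achieves, from every initial state,*
$$
\mathcal E\le \frac{C\log^5K}{aK}+\|\pi\|_2,\qquad a=\min\{\hat S,1-\hat S\}.
$$

**Theorem 2.** *Consider any set $D$ of at most $K$ drivers and any controller, even one that observes every node and addresses each driver separately.*

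*(a) If $0\le\lambda<1$, then $\pi(D)\ge(1-\lambda)(\hat S-\mathcal E)$.*

*(b) If $\lambda>1$, then $\pi(D)\ge\min\{\lambda-1,1\}(1-\varsigma^2)[\hat S(1-\hat S)-\mathcal E]$, where $\varsigma$ is the norm of $P$ on the mean-zero functions in $L^2(\pi)$.*

*(c) If $\lambda=1$, $P_{nm}=1/N$, $\hat S=1/2$ and $K\le N/2$, then $\mathcal E\ge\max\{1/(18K),1/\sqrt{12N}\}$. If the drivers' probabilities are fixed in advance, then $\mathcal E\ge1/\sqrt{20K}$.*

To interpret these statements, take $\pi$ uniform, $\hat S=1/2$, a small tolerance $\varepsilon$, and $N\ge C\varepsilon^{-2}$. The worst critical network needs of order $\varepsilon^{-2}$ drivers without measurement. With feedback it needs $\varepsilon^{-1}$, up to a factor $\log^5(1/\varepsilon)$. Subcritical networks and well-mixed supercritical ones need of order $N$. Some mixing condition is necessary in Theorem 2(b), since a directed cycle has the same dynamics for all $\lambda\ge1$.

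To prove Theorem 1, we first separate the response to the drivers from the noise. Let $X$ be a random walk with transition matrix $P$ started from $\pi$, and let $T_D\ge0$ be its first time in $D$. Put
$$
h_r=\Pr(T_D=r),\qquad H(\ell)=\Pr(T_D<\ell).
$$
The reversed walk has matrix $P^*_{nm}=\pi_mP_{mn}/\pi_n$. Let $\alpha_n$ be the first positive time at which the reversed walk from $n$ is in $D$. Reversing paths gives
$$
w_r(n):=\Pr(X_r=n,\ T_D\ge r)=\pi_n\Pr(\alpha_n>r).\tag{3}
$$
In particular, $h_r=\sum_{n\in D}w_r(n)$ is nonincreasing in $r$.

Let the drivers fire at time $t\geq 1$ with probability $\hat S+v^t$, and let $\mathcal F_t$ be the history up to time $t$. Define $\xi_n^t=s_n^t-E[s_n^t\mid\mathcal F_{t-1}]$ for $t\ge1$. These variables are mutually uncorrelated. Set $\xi_n^0=s_n^0-\hat S$ and $v^0=0$, and let all sequences vanish at negative times. If $Q$ is $P$ with the rows in $D$ set to zero, then
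$$
s^t-\hat S\mathbf 1=Q(s^{t-1}-\hat S\mathbf 1)+v^t\mathbf 1_D+\xi^t\qquad(t\ge1).
$$
Since $\pi^\top Q^r=w_r$, we obtain the exact relation
$$
S^t-\hat S=(h*v)^t+\eta^t,\qquad \eta^t=\sum_{r\ge0}\sum_nw_r(n)\,\xi_n^{t-r},\tag{4}
$$
where $*$ is convolution in time.

A node generates noise only when its inputs disagree, which we quantify by the usual duality with coalescing walks [7]. Start two independent $P$-walks at $n$. Let $\tau_n$ be the first time $r\ge1$ at which they occupy the same node, provided neither is in $D$ at any of the times $0,\dots,r$. If there is no such time, set $\tau_n=\infty$. We take $\tau_n$ independent of $\alpha_n$.

**Lemma 1.** *Under any controller, $E[(\xi_n^{t+j})^2\mid\mathcal F_t]\le\frac12\Pr(\tau_n>j)$ for all $t\ge0$ and $j\ge1$.*

*Proof.* For $n\in D$ we have $\tau_n=\infty$, and the claim is trivial. Let $d_j(m,m')=\Pr(s_m^{t+j}\ne s_{m'}^{t+j}\mid\mathcal F_t)$. This is at most one, and it vanishes for $m=m'$. For distinct $m,m'\notin D$ and $j\ge1$, Eq. (1) gives
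$$
d_j(m,m')=\sum_{x,y}P_{mx}P_{m'y}d_{j-1}(x,y).
$$
By induction, $1-d_j(m,m')$ is at least the probability that walks from $m$ and $m'$ meet by time $j$, before either enters $D$. For $n\notin D$, the expectation in the lemma equals $\frac12\sum_{m,m'}P_{nm}P_{nm'}d_{j-1}(m,m')$, and the claim follows. ∎

We therefore measure the noise on the time scale $\ell\in\{1,2,\dots,\infty\}$ by
$$
B(\ell)=\sum_n\pi_n^2\,E\min\{\alpha_n,\tau_n,\ell\}.
$$
For example, take $v=0$. The contribution of $\xi^0$ to Eq. (4) tends to zero, so Lemma 1 and dominated convergence give
$$
\mathcal E^2\le\tfrac12\sum_n\sum_{r\ge0}w_r(n)^2\Pr(\tau_n=\infty)\le\tfrac12B(\infty).\tag{5}
$$

How can $B$ be made small on an arbitrary network? It involves two walks, but we will bound it by a quantity that involves only one:
$$
\delta(\ell)=\max_z\Pr\big(T_z<\min\{T_D,\ell\}\big).
$$
Meeting and hitting times have been compared for reversible chains [12,13], and counting collisions, as we do below, is a standard method [13]. Ref. [14] bounds from below the chance of meeting before reaching a random trap, for transitive reversible chains. We need an upper bound without either symmetry. The idea is that frequent returns to a node force frequent collisions in at least one of the two directions of time.

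**Lemma 2.** *For every nonempty $D$ and every $1\le\ell\le\infty$,*
$$
B(\ell)\le810\,\delta(\ell)+\pi_{\max}H(\ell).
$$
*Moreover, two independent walks started from $\pi$ meet before either enters $D$ with probability at most $80\,\delta(\infty)$.*

*Proof.* By Eq. (3), the drivers contribute at most $\pi_{\max}\sum_{n\in D}\sum_{r<\ell}w_r(n)=\pi_{\max}H(\ell)$ to $B(\ell)$. Let $U$ be the set of remaining nodes, which we may assume nonempty. Write $\delta=\delta(\ell)$ and $\theta=1-1/\ell$. We kill walks when they enter $D$, and also with probability $1/\ell$ at each step. The killed forward and reversed walks have matrices $R=\theta P|_U$ and $R_*=\theta P^*|_U$. Put
$$
G(x)=\sum_{r\ge0}R^r(x,x)=\sum_{r\ge0}R_*^r(x,x),\qquad L(x)=\sum_{r\ge0}\theta^r\Pr(\alpha_x>r).
$$
Thus $L(x)\ge1$ is the mean lifetime of the killed reversed walk from $x$.

*Step 1: returns are frequent.* By path reversal, $\Pr(T_x=r<T_D)$ is nonincreasing in $r$. The weights $\theta^r$ are at most one and sum to $\ell$. Hence the killed forward walk from $\pi$ hits $x$ with probability
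$$
\sum_r\theta^r\Pr(T_x=r<T_D)\le\sum_{r<\ell}\Pr(T_x=r<T_D)\le\delta.
$$
Its mean number of visits to $x$ is this probability times $G(x)$. By reversal it is also $\pi_xL(x)$. Therefore
$$
G(x)/\pi_x\ge L(x)/\delta.\tag{6}
$$

*Step 2: returns force collisions.* Let $U_j=\{x\in U:2^j\le L(x)<2^{j+1}\}$ and $\tilde U_j=U_{j-2}\cup\dots\cup U_{j+2}$. Fix $x\in U_j$ and run the killed reversed walk from $x$. Since $L$ is its mean lifetime, the strong Markov property shows that it reaches $\{L>4L(x)\}$ with probability at most $1/4$. For the same reason, from any point of $\{L<L(x)/4\}$ it reaches $x$ with probability at most $1/4$. Visits to $x$ made after entering either set thus contribute at most $G(x)/2$ to $G(x)$.

The remaining loops stay in $\tilde U_j$. Cut a loop of length $2r$ or $2r+1$ at time $r$, and use $R_*^r(y,x)=\pi_xR^r(x,y)/\pi_y$. By Cauchy–Schwarz,
$$
\frac{G(x)}{2\pi_x}\le\sum_{r\ge0}\sum_{y\in\tilde U_j}\frac{R_*^r(x,y)\,[R^r(x,y)+R^{r+1}(x,y)]}{\pi_y}\le2\sqrt{\Gamma(x)\Gamma_*(x)},
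$$
where
$$
\Gamma(x)=\sum_{r\ge0}\sum_{y\in\tilde U_j}\frac{R^r(x,y)^2}{\pi_y}
$$
and $\Gamma_*$ is defined in the same way with $R_*$. By Eq. (6), we can split $U_j$ into two sets, with $\Gamma\ge2^j/(4\delta)$ on the first and $\Gamma_*\ge2^j/(4\delta)$ on the second.

*Step 3: last collisions are rare.* For $x\in W\subseteq U$, let $q_W(x)$ be the probability that two independent killed forward walks from $x$ never again meet in $W$. Define $q_W^*$ likewise for reversed walks. Reversing the pairs of paths that run between consecutive meetings in $W$ shows that
$$
\operatorname{cap}(W):=\sum_{x\in W}\pi_x^2q_W(x)=\sum_{x\in W}\pi_x^2q_W^*(x).
$$
For $W\subseteq U_j$,
$$
\sum_{x\in W}\pi_x^2q_W^*(x)\Gamma(x)=\sum_{y\in\tilde U_j}\pi_y\sum_{r\ge0}\sum_{x\in W}R_*^r(y,x)^2q_W^*(x)\le\pi(\tilde U_j),
$$
because the inner double sum is a probability, decomposed according to the last meeting in $W$. The same inequality holds with the two directions exchanged. Each of the two sets from Step 2 therefore has capacity at most $4\delta2^{-j}\pi(\tilde U_j)$. Now $q_U\le q_W$ on $W$, $L<2^{j+1}$ on $U_j$, and each node lies in at most five of the sets $\tilde U_j$. Hence
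$$
\sum_{x\in U}\pi_x^2q_U(x)L(x)\le80\,\delta.\tag{7}
$$

*Step 4: conclusion.* We have $q_U(x)\ge\Pr(\tau_x=\infty)$. Since $\theta^r\ge1/e$ for $r<\ell$, we also have $L(x)\ge e^{-1}E\min\{\alpha_x,\ell\}$. By Eq. (7), the events $\tau_x=\infty$ with $x\in U$ contribute at most $80e\delta$ to $B(\ell)$.

Next, decomposing by the last meeting, two independent killed walks from $\pi$ meet with probability
$$
\sum_{r\ge0}\sum_{x\in U}[\theta^rw_r(x)]^2q_U(x)\le\sum_{x\in U}\pi_x^2L(x)q_U(x)\le80\,\delta.\tag{8}
$$
For $\ell=\infty$ this is the second assertion.

Finally, consider two independent stationary walks indexed by $\mathbb Z$, without killing. For $i\ge1$ and $0\le r<\ell$, consider the event that they have consecutive meetings at times $-i$ and $r$, and both avoid $D$ throughout $[-i,r]$. These events are disjoint, and they have probabilities $\sum_x\pi_x^2\Pr(\tau_x=i+r)$. Their total probability is therefore $\sum_x\pi_x^2E[\min\{\tau_x,\ell\};\tau_x<\infty]$. On each event, both walks would survive the extra killing from time $0$ to time $r$ with probability at least $e^{-2}$. By Eq. (8) the total is at most $80e^2\delta$. Since $80(e+e^2)<810$, the lemma follows. ∎

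We must now place the drivers so that no single node is often visited before all of them. This is a voting problem, in which each path ranks the nodes by the order of its first visits. We use the stable committee theorem of Jiang, Munagala and Wang [15, Theorem 1] in the following form:

*For every probability distribution on rankings of a finite set and every integer $k\ge1$, there is a nonempty subset of size at most $k$ such that each element is ranked above the whole subset with probability at most $32/k$.*

Their statement is for finitely many equally weighted voters. The form above follows by rational approximation, since there are only finitely many subsets.

*Proof of Theorem 1(a).* The committee theorem gives a set $D$ with $|D|\le K$ and $\delta(\infty)\le32/K$. Since $\pi_{\max}\le1/K$, Lemma 2 and Eq. (5) give $\mathcal E^2\le C/K$. ∎

The same drivers hold every average $\sum_nb_ns_n$ with $0\le b_n\le\kappa\pi_n$ and $\sum_nb_n=1$ within error $C\kappa/\sqrt K$, because $b^\top Q^r\le\kappa w_r$. In particular, they control every macroscopic subpopulation.

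For feedback we need more. The noise must be small compared with the response $H(\ell)$ on all time scales at once.

**Lemma 3.** *For every integer $k$ with $2\le k\le1/\pi_{\max}$, there is a set $D$ with $|D|\le3k(\lceil\log_2k\rceil+1)$ such that*
$$
B(\ell)\le\frac Ck\Big(H(\ell)+\frac1k\Big)\qquad\text{for all }1\le\ell\le\infty.\tag{9}
$$

*Proof.* Let $D_\ell$ maximize $\Pr(T_{D_\ell}<\ell)$ among sets of size $k$, and call the maximum $p(\ell)$. Then $p$ is nondecreasing and tends to $p(\infty)=1$. Some member of $D_\ell$ is the only member visited before time $\ell$ with probability at most $p(\ell)/k$. Replacing it by another node $z$ cannot improve the set, so
$$
\Pr(T_z<\ell\le T_{D_\ell})\le p(\ell)/k\qquad\text{for all }z.
$$
Let $D'_\ell$ be a committee of size at most $k$ for the walk conditioned on $T_{D_\ell}<\ell$. Every $D\supseteq D_\ell\cup D_\ell'$ then has $\delta(\ell)\le33p(\ell)/k$.

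Put $J=\lceil\log_2k\rceil$. Split $\{1,2,\dots,\infty\}$ into the intervals $\{2^{-j-1}<p\le2^{-j}\}$ for $0\le j<J$, and the interval $\{p\le2^{-J}\}$. For each nonempty interval $[\ell_-,\ell_+]$, include $D_{\ell_-}$, $D_{\ell_+}$ and $D'_{\ell_+}$ in $D$. On this interval,
$$
\delta(\ell)\le\frac{33p(\ell_+)}k\le\frac{66}k\Big(p(\ell_-)+\frac1k\Big)\le\frac{66}k\Big(H(\ell)+\frac1k\Big).
$$
Now apply Lemma 2. ∎

In view of Eq. (4), we would like to cancel the noise by solving $h*v=-\eta$. This is the principle of internal model control [16]. There are two obstacles. First, $\hat S+v$ must remain a probability. Second, in a directed network the response can vanish at some frequencies, as it does for evenly spaced drivers on a directed cycle. We handle both by adding a small fictitious response $f$ before inverting.

For $\gamma\ge2$ define
$$
\bar H(\ell)=H(\ell)+1/\gamma,\qquad\psi(\ell)=\ell/\bar H(\ell).
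$$
Because $h$ is nonincreasing, $\psi$ is nondecreasing. The next lemma is proved in the Supplemental Material below.

**Lemma 4.** *There is a sequence $f\ge0$ with $f_0\ge1/\gamma$ and $\sum_rf_r\le C\gamma^{-1}\log\gamma$ that has the following property. The solution of $((h+f)*\rho)_r=1$ for $r\ge0$, with $\rho_r=0$ for $r<0$, satisfies $0\le\rho_r\le\gamma$. Moreover, for every $m\ge1$ and every nonempty interval $I\subseteq\mathbb Z$,*
$$
\sum_{r\in I}(\rho_r-\rho_{r-m})^2\le C\gamma\log\gamma\;\psi(\min\{m,|I|\}).\tag{10}
$$

*Proof of Theorem 1(b).* Since $\mathcal E\le1$, we may assume that $K$ is large. Take $D$ from Lemma 3, with $cK/\log K\le k\le K$ chosen so that $|D|\le K$. Let $\gamma\in[2,k]$, to be fixed later.

At time $t$ the controller computes $\eta^t$ from $S^t$ and its own past signals, using Eq. (4). It then finds $y^t$ recursively and sets its next signal according to
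$$
(h+f)*y=-\eta,\qquad v^{t+1}=\bar y^t,
$$
where $\bar y^t$ is $y^t$ clipped to $[-a,a]$. Substitution into Eq. (4) gives
$$
S^t-\hat S=(\eta^t-\eta^{t-1})-(f*y)^{t-1}+\big(h*(\bar y-y)\big)^{t-1}.\tag{11}
$$
By Eq. (3), $\sum_r[w_r(n)-w_{r-1}(n)]^2\le2\pi_n^2$. Also $E(\xi_n^t)^2\le1/4$ for $t\ge1$. The first term of Eq. (11) therefore contributes at most $\|\pi\|_2$ to $\mathcal E$. It remains to show that $y$ is small and is rarely clipped.

Equation (3) expresses $w(n)$ as an average of differences of step functions. Hence
$$
y^t=-\sum_{r\ge0}\sum_n\chi_r(n)\xi_n^{t-r},\qquad \chi_r(n)=\pi_nE[\rho_r-\rho_{r-\alpha_n}].
$$
Here $|\chi_r(n)|\le\gamma/k$, and $\chi_r(n)\to0$ as $r\to\infty$ by Eq. (10) and dominated convergence. Up to a term that tends to zero uniformly, $-y^t$ is therefore the martingale sum
$$
M=\sum_{j=1}^t\sum_n\chi_{t-j}(n)\xi_n^j.
$$
Let $V_j=\sum_n\chi_{t-j}(n)^2E[(\xi_n^j)^2\mid\mathcal F_{j-1}]$ and $V=\sum_{j=1}^tV_j$. For $0\le i<t$, Lemma 1, Jensen's inequality and Eq. (10) give
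$$
\begin{aligned}
E\Big[\sum_{j>i}V_j\,\Big|\,\mathcal F_i\Big]&\le\sum_n\pi_n^2\,E\sum_{i<j<i+\tau_n}(\rho_{t-j}-\rho_{t-j-\alpha_n})^2\\
&\le C\gamma\log\gamma\sum_n\pi_n^2\,E\,\psi(\min\{\alpha_n,\tau_n\}).
\end{aligned}
$$

Split the positive integers into at most $C\log\gamma$ intervals on each of which $\bar H$ varies by at most a factor of two. On an interval with supremum $\ell\le\infty$ we have $\psi(m)\le2\min\{m,\ell\}/\bar H(\ell)$. That interval contributes at most $2B(\ell)/\bar H(\ell)$ to the last sum over $n$. This is at most $C/k$, by Eq. (9) and $\gamma\le k$. So for an absolute constant $C_0\ge3$,
$$
E\Big[\sum_{j>i}V_j\,\Big|\,\mathcal F_i\Big]\le\beta^2:=\frac{C_0\gamma\log^2k}{k}\qquad(0\le i<t).\tag{12}
$$
In particular, $EM^2\le\beta^2$.

Because Eq. (12) holds for every history, a standard argument [17] gives exponential tails. Each $V_j$ is $\mathcal F_{j-1}$-measurable, and $V^p\le p!\sum_{j_1\le\dots\le j_p}V_{j_1}\cdots V_{j_p}$. Summing out the last index repeatedly with Eq. (12) gives $EV^p\le p!\,\beta^{2p}$. Hence $Ee^{V/(4\beta^2)}\le4/3$.

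Take $\vartheta=\pm1/(2\beta)$. Since $\beta\ge\sqrt{\gamma/k}\ge\gamma/k$, we have $|\vartheta\chi_r(n)\xi_n^j|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and the conditional independence of the nodes give $Ee^{\vartheta M-\vartheta^2V}\le1$. Cauchy–Schwarz then yields $Ee^{\vartheta M/2}\le\sqrt{4/3}$. Therefore
$$
Ee^{|M|/(4\beta)}\le3,\qquad E(|M|-a)_+^2\le C\beta^2e^{-a/(4\beta)}.\tag{13}
$$

Now choose $\gamma=a^2k/(64C_0\log^4k)$, so that $\gamma\le k$ and $\beta=a/(8\log k)$. Suppose first that $\gamma\ge2$. We have $\sum_rh_r=1$, and $y^t$ is bounded in mean square. Applying Minkowski's inequality to Eq. (11) and using Eq. (13), we get
$$
\mathcal E\le\|\pi\|_2+\frac{C\beta\log\gamma}{\gamma}+\frac{C\beta}k\le\|\pi\|_2+\frac{C\log^4k}{ak}.
$$
If instead $\gamma<2$, then $a\le C\log^2k/\sqrt k$. In that case we take $v=0$, and Eqs. (5) and (9) give $\mathcal E\le C/\sqrt k\le C\log^4k/(ak)$. In both cases $cK/\log K\le k\le K$ completes the proof. ∎

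The converse bounds come from balancing the drivers against the network's own drift and noise.

*Proof of Theorem 2.* (a) We have $ES^{t+1}\le\lambda ES^t+\pi(D)$. Hence $\hat S-\mathcal E\le\limsup_t ES^t\le\pi(D)/(1-\lambda)$.

(b) Let $\mu=\min\{\lambda-1,1\}$ and $x=Ps^t$. Then $\sigma(\lambda x_n)\ge x_n+\mu x_n(1-x_n)$. By the definition of $\varsigma$, we have $\sum_n\pi_nx_n^2\le(S^t)^2+\varsigma^2S^t(1-S^t)$. Thus
$$
E[S^{t+1}-S^t\mid\mathcal F_t]\ge\mu(1-\varsigma^2)S^t(1-S^t)-\pi(D).
$$
Take expectations, average over time, and use $S(1-S)\ge\hat S(1-\hat S)-|S-\hat S|$.

(c) Put $Z^t=S^t-1/2$. Given $\mathcal F_t$, the increment of $Z$ has mean at most $K/N$ in absolute value. Its variance is at least $[1/4-(Z^t)^2]/(2N)$. The variance bound alone gives $\mathcal E^2\ge(1/4-\mathcal E^2)/(2N)$, so $\mathcal E^2\ge1/(12N)$. The two bounds together give
$$
E(Z^{t+1})^2-E(Z^t)^2\ge-\frac{2K}NE|Z^t|+\frac{1/4-E(Z^t)^2}{2N}.
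$$
Averaging over time yields $4K\mathcal E+\mathcal E^2\ge1/4$. Since $\mathcal E\le1/2$, it follows that $\mathcal E\ge1/(18K)$. If the drivers' probabilities are fixed in advance, then
$$
\operatorname{Var}Z^{t+1}\ge(1-K/N)^2\operatorname{Var}Z^t+\frac{1/4-E(Z^t)^2}{2N}.
$$
Averaging now yields $(4K+1)\mathcal E^2\ge1/4$, so $\mathcal E^2\ge1/(20K)$. ∎

Does the phenomenon survive inhibition and unequal in-degrees? We have not proved this for arbitrary wiring. It does hold, in a time-averaged sense, for rank-one averaged networks like those of Ref. [4].

**Proposition 3.** *Let $A_{nm}=\kappa_n\nu_m$, where $\sum_n\kappa_n=N$, $\sum_n\kappa_n\nu_n=1$, $\Delta^{-1}\le\kappa_n\le\Delta$ and $|\nu_n|\le\Delta/N$. The $\nu_n$ may have either sign, but suppose that they have nonnegative sum over each class of nodes with equal $\kappa_n$. Here let $S^t=N^{-1}\sum_ns_n^t$. If $0<\hat S<1/\max_n\kappa_n$ and $1\le K\le\min\{\sqrt N,N/(2\Delta^2)\}$, then $K$ drivers with feedback from $Y^t=\sum_n\nu_ns_n^t$ keep the long-time average of $E|S^t-\hat S|$ below $C/K$. The constant depends only on $\Delta$ and on the distances of $\hat S$ from $0$ and $1/\max_n\kappa_n$.*

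*Proof.* Without control, $E[Y^{t+1}\mid\mathcal F_t]=F(Y^t)$, where $F(y)=\sum_n\nu_n\sigma(\kappa_ny)$. This function has slopes in $[0,1]$ and fixes $\hat S$, so $F(y)$ lies between $y$ and $\hat S$. Since $\sum_n\kappa_n\nu_n=1$, at least $N/(2\Delta^2)$ nodes have $\nu_n\ge1/(2N)$. Choose $K$ of them and fire them exactly when $Y^t<\hat S$. This shifts the conditional mean upward if $Y^t<\hat S$ and downward otherwise, by an amount $d\in[cK/N,CK/N]$. Therefore
$$
E[(Y^{t+1}-\hat S)^2\mid\mathcal F_t]\le(Y^t-\hat S)^2-2d|Y^t-\hat S|+2d^2+\Delta^2/N.
$$
The long-time average of $E|Y^t-\hat S|$ is thus at most $C(K/N+1/K)$. Finally, Eq. (1) gives $E|S^{t+1}-\hat S|\le E|Y^t-\hat S|+K/N+N^{-1/2}$. Since $K\le\sqrt N$, the claim follows. ∎

In summary, the activity of an exactly critical, strongly connected excitatory network with no dominant node can be held near a target by a number of drivers that does not grow with the network. In the worst case, the error decays as $K^{-1/2}$ without measurement. With feedback it decays as $K^{-1}$, up to logarithms, until it reaches the one-step noise. These are long-time bounds, and the transient depends on the network. We do not know whether the logarithms are needed.

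Such sparse control also leaves the critical dynamics largely intact. Start a controlled and a free network in the same state, and update them with the same uniform random variables. By Eq. (1) and the stationarity of $\pi$, the expected weight of the nodes at which they differ grows by at most $\pi(D)$ per step. For uniform $\pi$, the two therefore agree on nearly all nodes for times much shorter than $N/K$. In this sense a critical circuit can keep its short-time behavior while a few neurons hold its firing rate in place, which supports the proposal of Ref. [4].

---

[1] O. Kinouchi and M. Copelli, Nature Physics **2**, 348 (2006).

[2] W. L. Shew and D. Plenz, The Neuroscientist **19**, 88 (2013).

[3] D. B. Larremore, W. L. Shew, E. Ott, F. Sorrentino, and J. G. Restrepo, Physical Review Letters **112**, 138103 (2014).

[4] K. Finlinson, W. L. Shew, D. B. Larremore, and J. G. Restrepo, arXiv:1912.06690 (2019).

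[5] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, Nature **473**, 167 (2011).

[6] F. Pasqualetti, S. Zampieri, and F. Bullo, IEEE Transactions on Control of Network Systems **1**, 40 (2014).

[7] R. A. Holley and T. M. Liggett, Annals of Probability **3**, 643 (1975).

[8] M. Mobilia, A. Petersen, and S. Redner, Journal of Statistical Mechanics, P08029 (2007).

[9] D. Acemoglu, G. Como, F. Fagnani, and A. Ozdaglar, Mathematics of Operations Research **38**, 1 (2013).

[10] E. Yildiz, A. Ozdaglar, D. Acemoglu, A. Saberi, and A. Scaglione, ACM Transactions on Economics and Computation **1**, 19 (2013).

[11] N. Masuda, New Journal of Physics **17**, 033031 (2015).

[12] D. J. Aldous, Stochastic Processes and their Applications **38**, 185 (1991).

[13] V. Kanade, F. Mallmann-Trenn, and T. Sauerwald, Proceedings of SODA (2019), arXiv:1611.02460.

[14] L. Addario-Berry, R. I. Oliveira, Y. Peres, and P. Sousi, arXiv:1506.07845 (2015).

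[15] Z. Jiang, K. Munagala, and K. Wang, Proceedings of STOC (2020), arXiv:1910.14008.

[16] C. E. Garcia and M. Morari, Industrial & Engineering Chemistry Process Design and Development **21**, 308 (1982).

[17] A. M. Garsia, *Martingale Inequalities* (Benjamin, 1973).

[18] K. B. Erickson, Transactions of the American Mathematical Society **185**, 371 (1973).

## Supplemental Material

*Proof of Lemma 4.* Let $\mathcal R$ consist of $\ell=1$ and those powers of two $\ell\ge2$ for which $\ell h_\ell\ge\bar H(\ell)/30$. Each of the latter satisfies
$$
\bar H(\ell)-\bar H(\ell/2)\ge\ell h_\ell/2\ge\bar H(\ell)/60.
$$
Since $1/\gamma\le\bar H\le2$, it follows that $|\mathcal R|\le C\log\gamma$. With the convention $0^0=1$, define
$$
f_r=\frac1\gamma\sum_{\ell\in\mathcal R}\frac1\ell\Big(1-\frac1\ell\Big)^r,\qquad\tilde h=h+f.
$$
Then $f_0\ge1/\gamma$ and $\sum_rf_r=|\mathcal R|/\gamma$, as required. The sequence $\tilde h$ is summable and nonincreasing.

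*Short intervals.* Differencing $\tilde h*\rho=1$ gives
$$
\tilde h_0\rho_r=\mathbf 1_{r=0}+\sum_{j\ge1}(\tilde h_{j-1}-\tilde h_j)\rho_{r-j}.
$$
So $\tilde h_0\rho_r$ is the probability that a renewal process started at $0$, with step probabilities $(\tilde h_{j-1}-\tilde h_j)/\tilde h_0$, visits $r$. In particular, $0\le\rho_r\le\gamma$.

We next use a standard renewal estimate [18]. By restarting at the first renewal in an interval of $i$ integers, the sum of $\rho$ over that interval is at most $\sum_{r<i}\rho_r$. Moreover,
$$
\bar H(i)\sum_{r<i}\rho_r\le\sum_{r<2i}(\tilde h*\rho)_r=2i.
$$
Therefore
$$
\sum_{r\in I}(\rho_r-\rho_{r-m})^2\le\gamma\sum_{r\in I}(\rho_r+\rho_{r-m})\le4\gamma\psi(|I|).
$$
This proves Eq. (10) for $|I|\le m$.

*Long intervals.* It now suffices to treat $I=\mathbb Z$. For $|z|\le1$ put
$$
\Phi(z)=\sum_{r\ge0}\tilde h_rz^r,\qquad g(z)=(1-z)\Phi(z)=\sum_{j\ge1}(\tilde h_{j-1}-\tilde h_j)(1-z^j).
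$$
The sequence $h$ and each summand of $f$ are nonincreasing, so each makes a nonnegative contribution to $\operatorname{Re}g$. The summand $\ell=1$ contributes $\operatorname{Re}(1-z)/\gamma$. Hence $\operatorname{Re}g>0$ for $z\ne1$. Since also $\Phi(1)>0$, the continuous function $\Phi$ has no zeros in the closed disc. The generating function of $\rho$ is $1/g$, so Parseval's identity gives
$$
\sum_r(\rho_r-\rho_{r-m})^2=\frac1\pi\int_0^\pi\frac{|1-e^{im\omega}|^2}{|g(e^{i\omega})|^2}\,d\omega.\tag{S1}
$$
(In this proof $\pi$ is the number.) Cover $(0,\pi]$ by $\Omega_1=[1/2,\pi]$ and $\Omega_\ell=[1/(2\ell),1/\ell]$ for $\ell=2,4,8,\dots$. We claim that
$$
\int_{\Omega_\ell}|g(e^{i\omega})|^{-2}\,d\omega\le C\gamma\psi(\ell).\tag{S2}
$$

First let $\ell\notin\mathcal R$ and $\omega\in\Omega_\ell$. Then $\cos r\omega\ge1/2$ for $r<\ell$. Summation by parts gives
$$
\Big|\sum_{r\ge\ell}h_re^{ir\omega}\Big|\le\frac{h_\ell}{\sin(\omega/2)}\le2\pi\ell h_\ell\le\frac{\bar H(\ell)}4.
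$$
The generating function of each summand of $f$ has positive real part, and that of the summand with index $1$ equals $1/\gamma$. Thus $\operatorname{Re}\Phi\ge\bar H(\ell)/4$, and so $|g|\ge c\bar H(\ell)/\ell$. The integral in Eq. (S2) is then at most $C\ell/\bar H(\ell)^2\le C\gamma\psi(\ell)$.

Next let $\ell\in\mathcal R$, and put $\theta=1-1/\ell$. On $\Omega_\ell$ we have $|1-\theta e^{i\omega}|\le5/\ell$ and $1-\cos\omega\ge c/\ell^2$. The summand of $f$ with index $\ell$ gives
$$
\operatorname{Re}g(e^{i\omega})\ge\frac{(1+\theta)(1-\cos\omega)}{\gamma\ell\,|1-\theta e^{i\omega}|^2}\ge\frac c{\gamma\ell}.
$$
It follows that $|g|^{-2}=\operatorname{Re}(1/g)/\operatorname{Re}g\le C\gamma\ell\operatorname{Re}(1/g)$ on $\Omega_\ell$. The function $\operatorname{Re}(1/g)$ is positive and harmonic in the open disc. The Poisson kernel $(1-\theta^2)/|1-\theta e^{i\omega}|^2$ is at least $\ell/25$ on $\Omega_\ell$. Poisson's formula and Fatou's lemma therefore give
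$$
\int_{\Omega_\ell}\operatorname{Re}\frac1{g(e^{i\omega})}\,d\omega\le\frac C{\ell\,g(\theta)}=\frac C{\Phi(\theta)}\le\frac {C}{\bar H(\ell)},
$$
where the last step uses $\theta^r\ge1/e$ for $r<\ell$. This proves Eq. (S2) in the second case.

On $\Omega_\ell$ we have $|1-e^{im\omega}|\le C\min\{1,m/\ell\}$. By Eq. (S2), the right side of Eq. (S1) is at most
$$
C\gamma\sum_{\ell=1,2,4,\dots}\min\{1,m/\ell\}^2\,\psi(\ell).
$$
The scales $\ell>m$ contribute at most $2\psi(m)$ to this sum, since $\psi(\ell)\le\ell/\bar H(m)$. The scales $\ell\le m/\gamma$ contribute at most $2m\le4\psi(m)$, since $\psi(\ell)\le\gamma\ell$. At most $1+\log_2\gamma$ scales remain, and each contributes at most $\psi(m)$. This proves Eq. (10). ∎
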